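# Admissible Partial Integral Seminorms for the 1D Heat Equation with Periodic, Neumann or Dirichlet Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of PDE solutions to a family of trajectories can be expressed as exponential decay of a seminorm $\|u-\mathcal Su\|$, where $\mathcal S$ is a Partial Integral (PI) operator with polynomial kernels. This paper determines all $\mathcal S$ for which such a bound holds, for the scalar equation $u_t=u_{xx}+\lambda u$ on $[-1,1]$ with periodic, Neumann or Dirichlet conditions. When $I-\mathcal S$ has infinite rank, three conditions are together necessary and sufficient: a matching condition at the boundary, the absence of critical exponents for an associated singular ODE, and a nullspace condition involving an explicit index. The optimal rate is identified and is always attained. It is then shown that the existing operator inequality for testing such bounds excludes a whole strip around the critical exponents, whose width is sharp. For example, under periodic conditions the weighted deviation from the mean, $\|x(u-\bar u)\|$, satisfies the bound with rate $\pi^2-\lambda$, yet the inequality is infeasible for every rate and every polynomial degree.

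## I. INTRODUCTION

Solutions of a Partial Differential Equation (PDE) may approach a family of trajectories without approaching an equilibrium. Consider, for example,
$$u_t(t,x)=u_{xx}(t,x)+\lambda u(t,x),\qquad x\in(-1,1).\tag{1}$$
Under periodic conditions, the mean $\bar u$ evolves as $e^{\lambda t}$, while $u-\bar u$ decays if $\lambda<\pi^2$. To describe such behaviour, Jagt, Chernyshenko and Peet [1, Sec. V] proposed the stability notion
$$\|u(t)-\mathcal Su(t)\|\le Me^{-\alpha t}\|u(0)-\mathcal Su(0)\|,\qquad t\ge0.\tag{2}$$
They allow $\mathcal S$ to be any Partial Integral (PI) operator, and give a Linear PI Inequality (LPI) that implies (2). Their examples take $\mathcal S$ to be zero or the mean. We ask which other choices are possible.

For a linear ODE, (2) holds for some real $\alpha$ exactly when the nullspace of $I-\mathcal S$ is invariant. For (1), this is not enough. Take periodic conditions and $u-\mathcal Su=w(x)(u-\bar u)$. The nullspace consists of the constants for every polynomial $w\neq0$. Nevertheless, (2) holds for $w=x$ and $w=1-x^2$, and fails at every rate for $w=x^2$ and $w=1-x$. The difficulty is that $I-\mathcal S$ need not have closed range.

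Existing results cover parts of this question. The partial integral equation framework gives sufficient LPI conditions for stability [2], for a hierarchy of stability notions [3], and for well-posedness [4]. In harmonic analysis, Muckenhoupt, Wheeden and Young [5] showed that vanishing moments permit multiplier estimates with power weights outside the usual range, which is the mechanism behind $w=x$ above. Lindemulder, Lorist, Roodenburg and Veraar [6] obtained heat semigroup bounds in Sobolev spaces with such weights on a half-space. These results hold in $L_p$, but concern prescribed scales of weighted norms. A general PI operator leads instead to an ordinary differential operator with arbitrary polynomial coefficients, whose singular points may be irregular and whose solutions may oscillate infinitely often. We know of no earlier necessary and sufficient condition for this class.

Three questions must then be answered. How should the kernels of $\mathcal S$ fit the boundary conditions? Which singularities does the heat flow tolerate? How can we detect distributions, such as point masses, that the seminorm does not see?

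Sec. III answers these for (1) with periodic, Neumann or Dirichlet conditions, giving the full classification in Thm. 10. Sec. IV derives a stronger necessary condition for the LPI of [1], and Sec. V gives examples. The proofs draw on the formal theory of singular ODEs [7], [8]. They also adapt three classical ideas: Kondrat'ev's exclusion of a line of exponents [9], Hörmander's comparison of an operator with the derivatives of its symbol [10], and the computation of an index from local data, as in Malgrange [11].

## II. NOTATION

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2$, and $W_2^r$ for Sobolev spaces. Functions may be complex, which does not affect (2) since the operators are real. Periodic, Neumann and Dirichlet conditions are labelled (P), (N) and (D).

Let $\Delta$ be $\partial_x^2$ on the corresponding domain $X\subset W_2^2$, with distinct eigenvalues $-\mu_0>-\mu_1>\cdots$ and eigenspaces $E_j$. Let $X^\infty$ be the common domain of all powers of $\Delta$. The orthogonal projection onto $\ker\Delta$ is $\mathcal F$, so $\mathcal Fu=\bar u$ for (P) and (N), and $\mathcal F=0$ for (D). By the method of images, $e^{t\Delta}u$ is the convolution of $\Gamma_t(y):=(4\pi t)^{-1/2}e^{-y^2/4t}$ with the periodic, even or odd extension of $u$.

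Throughout, $\mathcal C:=I-\mathcal S$ is a PI operator,
$$(\mathcal Cu)(x)=C_0(x)u(x)+\int_{-1}^xC_1(x,\theta)u(\theta)d\theta+\int_x^1C_2(x,\theta)u(\theta)d\theta,$$
with real polynomials $C_0,C_1,C_2$. Constants implied by $\lesssim$ do not depend on the function being estimated or on time. A quantity is $O(h^\infty)$ if it is $O(h^n)$ for every $n$ as $h\to0$.

## III. A CHARACTERIZATION OF THE ADMISSIBLE OPERATORS

**Definition 1.** The operator $\mathcal C$ is *admissible* if there exist $M,\alpha\in\mathbb R$ such that (2) holds for all solutions of (1).

Admissibility does not depend on $\lambda$. By density, the initial states may equivalently range over $X^\infty$, $X$ or $L_2$. We characterize it in three steps:

1. In Subsections III-A and III-B, we associate a differential operator $L$ to $\mathcal C$, and find two local obstructions.
2. In Subsection III-C, we bound the heat flow near a singular point of $L$ at which there is no obstruction.
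3. In Subsection III-D, we combine these bounds and reduce the remaining question to a count of dimensions.

### A. The Differential Operator Associated to $\mathcal C$

Let $p_0:=C_0$, and for $j\ge1$ define
$$p_j(x):=(-\partial_\theta)^{j-1}(C_1-C_2)\big|_{\theta=x},$$
$$b_j^-(x):=(-\partial_\theta)^{j-1}C_1\big|_{\theta=-1},\qquad b_j^+(x):=(-\partial_\theta)^{j-1}C_2\big|_{\theta=1}.$$
With $\operatorname{ord}_c$ denoting the order of vanishing at $c$, let
$$\nu(c):=\min_j\,(j+\operatorname{ord}_cp_j)\in\{0,1,\dots,\infty\}.$$

**Definition 2.** The operator $\mathcal C$ is *compatible* with the boundary conditions if:

- for (P), $\nu(-1)=\nu(1)$ and $b_j^+=b_j^-$ for $1\le j\le\nu(1)$;
- for (N), $b_j^\pm=0$ for all even $j$ with $1\le j\le\nu(\pm1)$;
- for (D), $b_j^\pm=0$ for all odd $j$ with $1\le j\le\nu(\pm1)$.

Fix an even integer $N$ larger than the degrees of $C_1,C_2$ in $\theta$ and than every finite value of $\nu$ on $[-1,1]$. Repeated integration by parts gives
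$$\mathcal CU^{(N)}=LU+\mathcal BU,\qquad L:=\sum_{j=0}^Np_j\partial_x^{N-j},\tag{3}$$
where
$$\mathcal BU:=\sum_{j=1}^N\big(b_j^+U^{(N-j)}(1)-b_j^-U^{(N-j)}(-1)\big).$$
Thus $\mathcal C$ has finite rank exactly when $L=0$, that is, when $\nu\equiv\infty$.

Suppose $L\ne0$. Let $k$ be the least index with $p_k\ne0$, so that $L$ has order $r:=N-k$. Let $Z$ consist of $\pm1$ and the zeros of $p_k$ in $(-1,1)$, and set $s=s(c):=N-\nu(c)\ge1$. A *side* is a point $c\in Z$ together with a direction pointing into the interval. On a side we use the coordinate $y=\pm(x-c)$ that is positive there, and write $\partial:=\partial_y$ and $\vartheta:=y\partial$.

In this coordinate, $L$ is a combination of monomials $y^l\partial^n$ with $n-l\le s$. Those with $n-l=s$ add up to $\pm Q_c(\vartheta)\partial^s$, where
$$Q_c(\zeta):=\sum_{l=0}^{\nu(c)}p_{\nu(c)-l}^{(l)}(c)\binom{\zeta}{l}$$
is a nonzero real polynomial.

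To describe irregular singularities, call $\varphi$ a *phase* if it is a complex polynomial in $y^{-1/q}$ without constant term, for some $q\in\mathbb N$. Let $D_\varphi:=e^{-\varphi}\vartheta e^{\varphi}=\vartheta+y\varphi'$. There is a unique finite expansion
$$L=P_\varphi(D_\varphi)\,y^\sigma+\sum_{\tau>\sigma}P_{\varphi,\tau}(D_\varphi)\,y^\tau,\tag{4}$$
with polynomials $P_\varphi\ne0$ and $P_{\varphi,\tau}$. For $\varphi=0$, we have $\sigma=-s$ and $P_0(\zeta)=\pm Q_c(\zeta)(\zeta+1)\cdots(\zeta+s)$.

**Definition 3.** A side is *critical* if, for some purely imaginary phase $\varphi$ (possibly zero), $P_\varphi$ has a root with real part $-\frac12$.

Let $L^\dagger z:=\sum_j(-\partial_x)^{N-j}(p_jz)$. On each side, take the codimension of the solutions that are square-integrable near $y=0$ within the $r$-dimensional solution space of $L^\dagger z=0$. Let $d$ be the sum of these codimensions over all sides, and define
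$$\iota:=d+k-\beta-\sum_{c\in Z\cap(-1,1)}(\nu(c)-k),$$
where $\beta:=\nu(1)$ for (P), $\beta:=\sum_\pm\lfloor\nu(\pm1)/2\rfloor$ for (N), and $\beta:=\sum_\pm\lceil\nu(\pm1)/2\rceil$ for (D).

A root $\zeta$ of $P_\varphi$ means that $e^\varphi y^{-1-\zeta}$ solves $L^\dagger z=0$ to leading order. A side is therefore critical when such a function has modulus $y^{-1/2}$, on the borderline of square-integrability. Only finitely many phases have nonconstant $P_\varphi$, and they can be computed from Newton polygons [8].

### B. Two Obstructions to Admissibility

If $\mathcal C$ is admissible, then (3) gives a constant $M$ such that
$$\|(L+\mathcal B)e^{t\Delta}U\|\le M\|LU\|,\qquad U\in C_c^\infty(-1,1),\quad 0<t\le1.\tag{5}$$
We test this on functions concentrating at a point. We will use the fact that an entire function annihilated by $Q_c(\vartheta)\partial^s$ on a half-line is a polynomial, as its Taylor coefficients show.

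**Lemma 4.** An admissible operator is compatible.

*Proof:* Let $c$ be an endpoint, chosen in case (P) so that $\nu(c)\ge\nu(-c)$. For $V\in C_c^\infty(0,\infty)$, put $U_h:=V(y/h)$, $t:=h^2$ and $W:=\Gamma_1*V$. Then $\|LU_h\|=O(h^{\nu(c)-N+1/2})$. Up to $O(h^\infty)$ in every derivative, $e^{t\Delta}U_h$ equals
$$W(y/h)+W((y-2)/h)\ \text{ for (P)},\qquad W(y/h)\pm W(-y/h)\ \text{ for (N), (D)}.$$
In particular, $Le^{t\Delta}U_h=O(h^\infty)$ for $|x|\le\frac12$. Since $\mathcal B$ takes values in a finite-dimensional space of polynomials, (5) forces $\|\mathcal Be^{t\Delta}U_h\|=O(h^{\nu(c)-N+1/2})$. On the other hand,
$$\mathcal Be^{t\Delta}U_h=\sum_{j=1}^N\pm\tilde b_j\,h^{j-N}W^{(N-j)}(0)+O(h^\infty).$$
Here $\tilde b_j=b_j^+-b_j^-$ for (P). For (N) and (D) at $c=\pm1$, $\tilde b_j=2b_j^\pm$ if $j$ has the parity in Defn. 2, and $\tilde b_j=0$ otherwise.

If $j$ is the least index with $\tilde b_j\ne0$, choosing $V$ with $W^{(N-j)}(0)\ne0$ gives $j>\nu(c)$. This proves the conditions on $b_j^\pm$, including when $\nu\equiv\infty$. When $L\neq0$, it also shows that for every $V$,
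$$\|\mathcal Be^{t\Delta}U_h\|=O(h^{1-s(c)}).\tag{6}$$

Finally, consider (P) with $L\ne0$, and let $s':=s(-c)\ge s(c)$. Rescaling at the other endpoint gives
$$\liminf_{h\to0}h^{s'-1/2}\|Le^{t\Delta}U_h\|\ge\|Q_{-c}(\vartheta)\partial^{s'}W\|_{L_2(-\infty,0)}.$$
For $V\ne0$ the right side is positive, since $W$ is entire and not a polynomial. By (5) and (6), $\|Le^{t\Delta}U_h\|=O(h^{1/2-s(c)})$. Hence $s'=s(c)$. ∎

**Lemma 5.** An admissible operator of infinite rank has no critical side.

*Proof:* Suppose $\varphi$ is purely imaginary, $P_\varphi(\zeta)=0$ and $\operatorname{Re}\zeta=-\frac12$. Let $L_0:=P_\varphi(\vartheta)y^\sigma$, with $\sigma$ as in (4). Choose $\psi\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$, and let
$$V_T(y):=y^{\zeta-\sigma}\psi(T^{-1}\log y).$$
Every term of $L_0V_T$ contains a derivative of $\psi$, so $\|L_0V_T\|_{L_2(0,\infty)}=O(T^{-1/2})$.

First suppose $\varphi=0$, so that $\sigma=-s$. Apply (5) to $V(y/h)$ with $t=h^2$, multiply by $h^{s-1/2}$, and let $h\to0$. The term $\mathcal B$ disappears, by (6) at an endpoint and by Gaussian decay at an interior point. We obtain
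$$\|L_0(\Gamma_1*\tilde V)\|_{L_2(0,\infty)}\le M\|L_0V\|,\qquad V\in C_c^\infty(0,\infty).$$
Here $\tilde V$ is the even or odd extension of $V$ at a Neumann or Dirichlet endpoint, and the extension by zero otherwise.

Take $V=V_T$ and let $T\to\infty$. The functions $\Gamma_1*\tilde V_T$ converge locally, with all derivatives, to the convolution $W$ of $\Gamma_1$ with the extension of $y^{\zeta+s}$. Then $W$ is entire and $L_0W=0$ on $(0,\infty)$, so $W$ is a polynomial. This is impossible, since $|W(y)|\sim y^{s-1/2}$ as $y\to+\infty$.

Now suppose $\varphi\ne0$, so that $\varphi'(y)\sim\mathrm i\xi y^{-1-\kappa}$ with $\kappa>0$ and real $\xi\ne0$. Take $U_h:=e^{-\varphi(y)}V(y/h)$ and $t:=h^{2+2\kappa}$. By (4), $h^{-\sigma-1/2}\|LU_h\|\to\|L_0V\|$. The support of $U_h$ is at distance $\gtrsim h=h^{-\kappa}\sqrt t$ from the endpoints. Hence $\mathcal Be^{t\Delta}U_h$ and all derivatives of $e^{t\Delta}U_h-\Gamma_t*U_h$ are $O(h^\infty)$. For $y>0$,
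$$e^{\varphi(hy)}(\Gamma_t*U_h)(hy)=\int\Gamma_1(\eta)\,e^{\varphi(hy)-\varphi(hy-h^{1+\kappa}\eta)}\,V(y-h^\kappa\eta)\,d\eta.$$
This is bounded by $\sup|V|$ and converges pointwise to $g(y)V(y)$, where $g(y):=\exp(-\xi^2y^{-2-2\kappa})$. It therefore converges in distributions on $(0,\infty)$. By (4), (5) and weak lower semicontinuity of the norm,
$$\|L_0(gV)\|\le M\|L_0V\|.$$
Taking $V=V_T$ and $T\to\infty$ gives $P_\varphi(\vartheta)(gy^\zeta)=0$. But $gy^\zeta$ vanishes to infinite order at $0$, which no nonzero solution of an Euler equation does. ∎

### C. The Heat Flow Near a Noncritical Side

On a noncritical side, $\|LU\|$ controls enough about $U$ to estimate the heat flow. Let $L_{(j)}$ be obtained from $L$ by differentiating its coefficients $j$ times in $y$. Only finitely many $L_{(j)}$ are nonzero.

**Proposition 6.** On a noncritical side, there exists $\delta>0$ such that the following hold for all $U\in C_c^\infty(0,\delta)$:

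1. $\|L(\chi U)\|\lesssim\max_{j\le r}\sup|\vartheta^j\chi|\cdot\|LU\|$ for every smooth $\chi$.
2. $U=\sum_{j\le r}\partial^j(y^{s+j}g_j)$.
3. $L_{(j)}U=\sum_{i\le j}\partial^i(y^{i-j}g_{ij})$ for every $j$.

Here $g_j$ and $g_{ij}$ are smooth, are supported in $\operatorname{supp}U$, and have norm $\lesssim\|LU\|$.

The proof factors $L$ according to its phases, and is given in the Appendix.

**Lemma 7.** In the setting of Prop. 6, extend $U$ by zero to $y\in\mathbb R$. Let $L'$ be any fixed combination of monomials $y^l\partial^n$ with $l\ge0$ and $n-l\le s$. Then, for $0<t\le1$,
$$\|L(\Gamma_t*U)\|_{L_2(\mathbb R)}+\|L'(\Gamma_t*U)\|_{L_2(-\infty,0)}\lesssim\|LU\|.$$

*Proof:* Put $h:=\sqrt t$. By Prop. 6(2),
$$y^l\partial^n(\Gamma_t*U)(y)=\sum_j\int y^l\eta^{s+j}\,\Gamma_t^{(n+j)}(y-\eta)\,g_j(\eta)\,d\eta.$$
If $y\le0$ or $\eta\le2h$, then $|y|,\eta\le2h+|y-\eta|$. The kernel is then dominated by a function of $y-\eta$ with $L_1$ norm $\lesssim h^{l+s-n}\le1$. Young's inequality gives the bound for $L'$, and also the bound for $L$ when $\operatorname{supp}U\subset(0,2h]$.

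If instead $\operatorname{supp}U\subset[h,\delta)$, Taylor expansion of the coefficients of $L$ and Prop. 6(3) give
$$L(\Gamma_t*U)=\sum_j\frac{(y^j\Gamma_t)*L_{(j)}U}{j!}=\sum_{i\le j}\frac{\partial^i(y^j\Gamma_t)*(y^{i-j}g_{ij})}{j!}.$$
In each convolution, the first factor has $L_1$ norm $\lesssim h^{j-i}$, and the second has $L_2$ norm $\lesssim h^{i-j}\|LU\|$.

A general $U$ splits into these two cases using a cutoff $\chi(y/h)$. By Prop. 6(1), the splitting is bounded uniformly in $h$. ∎

### D. An Index Formula and the Classification

For the next two lemmas, assume that $\mathcal C$ has infinite rank, is compatible, and has no critical side. Following the idea in [1] of supplementing a derivative with the mean, let $\Lambda:=\partial_x^N+\mathcal F$. This is a bijection of $X^\infty$ that commutes with $e^{t\Delta}$, and
$$\hat{\mathcal C}:=\mathcal C\Lambda=L+\mathcal B+\mathcal C\mathcal F.$$
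Let $X^-$ and $H$ be the completions of $X^\infty$ in the respective norms
$$\|U\|_-:=\|(I-\Delta)^{-N}U\|,\qquad\|U\|_H:=\big(\|LU\|^2+\|U\|_-^2\big)^{1/2}.$$
Convergence in $X^-$ implies convergence in distributions on $(-1,1)$, so $H$ embeds injectively in $X^-$.

**Lemma 8.** The operator $\hat{\mathcal C}$ extends to a Fredholm operator $H\to L_2$, whose nullspace has dimension $\iota+\dim\ker\mathcal C^*$.

*Proof:* Let $\Omega:=[-1,1]\setminus Z$, and let $H_0$ be the closure of $C_c^\infty(\Omega)$ in $H$. For compact $K\subset\Omega$, the interior elliptic estimate gives $\|U\|_{W_2^r(K)}\lesssim\|U\|_H$.

A fixed partition of unity splits $U\in C_c^\infty(\Omega)$ into one piece supported in such a set $K$, and one piece in $(0,\delta)$ on each side. By the interior estimate, $L$ applied to each piece has norm $\lesssim\|U\|_H$. Prop. 6(2) and density then give
$$|\langle U,\phi\rangle|\lesssim\|U\|_H\sum_{j\le r}\Big\|\phi^{(j)}\prod_{c\in Z}|x-c|^{s(c)+j}\Big\|,\qquad U\in H_0,\ \phi\in X^\infty.\tag{7}$$
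Since $r\le N$, this bounds $\|(I-\Delta)^{-N/2}U\|$, so $H_0$ embeds compactly in $X^-$. Also, cutting off $\phi$ within distance $h$ of $Z$ changes it by $o(1)$ in the weighted norm in (7). An element of $H_0$ is therefore determined by its restriction to $\Omega$.

Next, we claim that $U\in X^\infty$ belongs to $H_0$ if and only if
$$U^{(i)}(c)=0\qquad\text{for all }c\in Z,\ 0\le i<s(c).\tag{8}$$
If (8) holds, cutting off $U$ within distance $h$ of $Z$ changes $LU$ by $O(1)$ on a set of measure $O(h)$, so $U\in H_0$. Conversely, suppose $U\in H_0$ vanishes to exact order $i<s(c)$ at $c$. Testing (7) with $\phi(y/h)$, for a nonzero, nonnegative $\phi\in C_c^\infty(1,2)$, gives $h^{i+1}\lesssim h^{s(c)+1/2}$, which is false.

On $X^\infty$, each interior point contributes $s(c)$ independent conditions to (8). The endpoints contribute $s(1)$ for (P), $\sum_\pm\lceil s(\pm1)/2\rceil$ for (N), and $\sum_\pm\lfloor s(\pm1)/2\rfloor$ for (D). In each case this equals $N-\beta$. Hence $H=H_0\oplus J$ for a subspace $J\subset X^\infty$ with
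$$\dim J=N-\beta+\sum_{c\in Z\cap(-1,1)}s(c).$$
By compatibility, $\mathcal B$ vanishes on those elements of $X^\infty$ that satisfy (8), so it factors through the projection onto $J$. Thus $\hat{\mathcal C}-L$ is bounded on $H$ and has finite rank.

It remains to find the index of $L$ on $H_0$. Choose a point in each of the $n=|Z|-1$ components of $\Omega$. Let $\hat L:H_0\to L_2\times\mathbb C^{rn}$ map $U$ to $LU$ and the values of $U,\dots,U^{(r-1)}$ at these points. This operator is bounded by the interior estimate, injective by uniqueness for ODEs, and has closed range by the compact embedding.

If $(z,\ell)$ annihilates this range, then $z$ is a square-integrable solution of $L^\dagger z=0$ on each of the $2n$ intervals into which the chosen points divide $\Omega$. Conversely, Green's formula assigns exactly one such $\ell$ to each such $z$. The range thus has codimension $2rn-d$. It follows that $L$ has index $d-rn$ on $H_0$, and that $\hat{\mathcal C}$ has index $d-rn+\dim J=\iota$ on $H$.

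Finally, the range of $\hat{\mathcal C}$ is the closure of $\mathcal CX^\infty$, whose orthogonal complement is $\ker\mathcal C^*$. ∎

**Lemma 9.** For $0\le t\le1$ and $U\in H$, we have $\|e^{t\Delta}U\|_H\lesssim\|U\|_H$.

*Proof:* The flow contracts $\|\cdot\|_-$, and the bound is clear on the finite-dimensional space $J\subset X^\infty$. It suffices to estimate $\|Le^{t\Delta}U\|$ for the pieces in the preceding proof, where we take $\delta$ small. For the piece supported in $K$, use $\|e^{t\Delta}U\|_{W_2^r}\lesssim\|U\|_{W_2^r}$.

For a piece on a side of $c$, use the method of images. The direct term $\Gamma_t*U$ is covered by Lem. 7. If $c$ is an endpoint, there is one adjacent image, namely $(\Gamma_t*U)(y-2)$ for (P) and $\pm(\Gamma_t*U)(-y)$ otherwise. It involves only negative arguments. In the translated or reflected coordinate, $L$ has the form $L'$ of Lem. 7, where for (P) we use $s(-c)=s(c)$.

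All other images stay a positive distance from $[-1,1]$. Their sum has a kernel whose derivatives are bounded uniformly for $t\le1$, so it is controlled by Prop. 6(2) and integration by parts. ∎

These lemmas give the main result.

**Theorem 10.** Consider (1) with conditions (P), (N) or (D), and let $\mathcal C=I-\mathcal S$ be a PI operator.

If $\mathcal C$ has finite rank, it is admissible if and only if $\mathcal C=\mathcal C\mathcal F$. If $\mathcal C$ has infinite rank, it is admissible if and only if all of the following hold:

1. $\mathcal C$ is compatible with the boundary conditions.
2. No side is critical.
3. $\ker\mathcal C$ is spanned by finitely many eigenfunctions of $\Delta$, and $\dim\ker\mathcal C-\dim\ker\mathcal C^*=\iota$.

For every admissible $\mathcal C\ne0$, the bound (2) holds for some $M$ if and only if
$$\alpha\le\mu_*-\lambda,\qquad\mu_*:=\min\{\mu_j\mid\mathcal CE_j\ne\{0\}\}.$$

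*Proof:* Suppose $\mathcal C$ has finite rank. If it is admissible, Lem. 4 and (3) give $\mathcal C\partial_x^N=0$ on $X^\infty$, so $\mathcal C=\mathcal C\mathcal F$. Conversely, this identity implies $\mathcal Cu(t)=e^{\lambda t}\mathcal Cu(0)$, which also gives the rate.

Now suppose $\mathcal C$ has infinite rank. Conditions 1 and 2 are necessary by Lems. 4 and 5, so assume them. Let $\hat{\mathcal N}$ be the nullspace of $\hat{\mathcal C}$ in $H$, and let $\mathcal N:=\sum_j(E_j\cap\ker\mathcal C)$. Since $\Lambda$ acts on each $E_j$ as a nonzero scalar, $\mathcal N\subset\hat{\mathcal N}$.

If $\mathcal C$ is admissible, then by density and Lem. 9, $\|\hat{\mathcal C}e^{t\Delta}U\|\lesssim\|\hat{\mathcal C}U\|$ for all $U\in H$ and $t\le1$. Thus $\hat{\mathcal N}$ is a finite-dimensional invariant subspace of the self-adjoint operator $e^\Delta$ on $X^-$. It is spanned by eigenfunctions, so $\hat{\mathcal N}=\mathcal N$. Likewise, $\ker\mathcal C$ is a closed invariant subspace of the compact self-adjoint operator $e^\Delta$ on $L_2$, so it equals $\mathcal N$. Lem. 8 now gives condition 3.

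Conversely, condition 3 and Lem. 8 imply $\hat{\mathcal N}=\mathcal N$, which is invariant. For $U\in X^\infty$ and $t\ge0$,
$$\|\hat{\mathcal C}e^{t\Delta}U\|\lesssim e^{-\mu_*t}\|U\|_H.$$
For $t\le1$ this is Lem. 9. For $t\ge1$ it follows from the eigenfunction expansion, even with $\|U\|_-$ on the right.

The left side is unchanged when an element of $\mathcal N$ is added to $U$. We may therefore replace $\|U\|_H$ by $\operatorname{dist}_H(U,\hat{\mathcal N})$, which is $\lesssim\|\hat{\mathcal C}U\|$ because $\hat{\mathcal C}$ has closed range. Setting $u(0)=\Lambda U$ gives (2) with $\alpha=\mu_*-\lambda$. An eigenfunction for $\mu_*$ outside $\ker\mathcal C$ rules out any larger rate. ∎

If $C_0$ has no zero in $[-1,1]$, then conditions 1 and 2 are automatic, $\iota=0$, and $\mathcal C$ is Fredholm of index zero on $L_2$. Thm. 10 then reduces to the nullspace criterion familiar from ODEs.

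Every rate $\mu_j-\lambda$ occurs. For $j=0$, take $\mathcal C=I$. For $j\ge1$, take $\mathcal C=(I-\mathcal F)\prod_{i<j}(I+\mu_i\Delta^+)$, where the pseudoinverse $\Delta^+$ is a PI operator [1].

## IV. CONSERVATISM OF THE LINEAR PI INEQUALITY

We now compare Thm. 10 with the test in [1, Sec. V]. There, each $u\in X$ is written as $u=\mathcal Tv$ with $\mathcal Kv=0$, and $u_{xx}+\lambda u=\mathcal Av$. With $\tilde{\mathcal T}:=\mathcal C\mathcal T$ and $\tilde{\mathcal A}:=\mathcal C\mathcal A$, the test asks for $\epsilon>0$ and PI operators $\mathcal P=\mathcal P^*\succeq\epsilon^2I$ and $\mathcal X$ such that
$$\tilde{\mathcal A}^*\mathcal P\tilde{\mathcal T}+\tilde{\mathcal T}^*\mathcal P\tilde{\mathcal A}+2\alpha\tilde{\mathcal T}^*\mathcal P\tilde{\mathcal T}+\mathcal X\mathcal K+\mathcal K^*\mathcal X^*\preceq0.\tag{9}$$
Admissibility excludes roots of $Q_c$ from the line $\operatorname{Re}\zeta=-\frac12$. The LPI excludes them from a strip.

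**Theorem 11.** Let $\mathcal C$ have infinite rank, and suppose (9) is feasible for some $\alpha\in\mathbb R$, with conditions (P), (N) or (D). Then, for every $c\in Z$, the polynomial $Q_c$ has no root with $|\operatorname{Re}\zeta+\frac12|<1$.

*Proof:* Restricting (9) to $\ker\mathcal K$ gives
$$\operatorname{Re}\langle\mathcal Cu_{xx},\mathcal P\mathcal Cu\rangle\le-(\alpha+\lambda)\langle\mathcal Cu,\mathcal P\mathcal Cu\rangle,\qquad u\in X.\tag{10}$$
The operator $\mathcal P$ is the sum of a compact operator and multiplication by a polynomial. Testing on concentrating functions shows that this polynomial is at least $\epsilon^2$.

On a side of $c$, take $u=\partial_x^NU_h$ with $U_h=V(y/h)$ and $V\in C_c^\infty(0,\infty)$. Then $\mathcal Cu=LU_h$ and $\mathcal Cu_{xx}=LU_h''$. The functions $h^{s-1/2}LU_h$ and $h^{s+3/2}LU_h''$ are bounded in $L_2$ and tend weakly to zero. Multiplying (10) by $h^{2s+1}$ and letting $h\to0$ therefore removes both the compact part of $\mathcal P$ and the right side. With $Q:=Q_c$, we obtain
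$$\operatorname{Re}\langle Q(\vartheta)V^{(s+2)},Q(\vartheta)V^{(s)}\rangle\le0.$$
Since $\partial Q(\vartheta)=Q(\vartheta+1)\partial$, integration by parts turns this into
$$\operatorname{Re}\langle Q(\vartheta-1)V^{(s+1)},Q(\vartheta+1)V^{(s+1)}\rangle\ge0.$$
Take $V=y^{\zeta+s+1}\psi(T^{-1}\log y)$, with $\operatorname{Re}\zeta=-\frac12$ and $\psi$ as in Lem. 5. Dividing by $T$ and letting $T\to\infty$ gives $\operatorname{Re}\big[Q(\zeta-1)\overline{Q(\zeta+1)}\big]\ge0$.

As $Q$ is real, this says that the even polynomial
$$\Phi(\eta):=Q(-\tfrac12+\eta)\,Q(-\tfrac12-\eta)$$
has nonnegative real part on the lines $\operatorname{Re}\eta=\pm1$. If $Q$ is constant, there is nothing to prove. Otherwise, $\operatorname{Re}\Phi\to+\infty$ as $|\operatorname{Im}\eta|\to\infty$ between these lines. The strong minimum principle gives $\operatorname{Re}\Phi>0$ for $|\operatorname{Re}\eta|<1$, which proves the claim. ∎

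This obstruction concerns the operator inequality itself, so it cannot be removed by raising the degrees of $\mathcal P$ and $\mathcal X$.

## V. EXAMPLES

### A. Weighted Deviation from the Mean with Periodic Conditions

Let $\mathcal Cu=w(u-\bar u)$ for a real polynomial $w\ne0$. Then $L=w\partial_x^N$, $\nu(c)=\operatorname{ord}_cw$, and $b_j^+=b_j^-$. Compatibility means that $w$ vanishes to the same order at both endpoints. Assume this, and let $n_w$ count the zeros of $w$ in $(-1,1]$ with multiplicity.

The roots of $Q_c$ are $0,\dots,\nu(c)-1$, and $P_\varphi$ is constant for $\varphi\ne0$, so no side is critical. The solutions of $L^\dagger z=0$ are polynomials of degree less than $N$ divided by $w$. Each side thus contributes $\nu(c)$ to $d$, and $\iota=n_w$.

The nullspace of $\mathcal C$ consists of the constants. Also, $z\in\ker\mathcal C^*$ exactly when $wz$ is constant, so $\dim\ker\mathcal C^*$ is $1$ if $n_w=0$ and $0$ otherwise. By Thm. 10, $\mathcal C$ is admissible exactly when $n_w\le1$, and the optimal rate is then $\pi^2-\lambda$. By Thm. 11, the LPI is infeasible whenever $w$ has a zero in $[-1,1]$.

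| $w$ | Bound (2) | LPI (9) |
|---|---|---|
| $x$ or $1-x^2$ | holds with $\alpha=\pi^2-\lambda$ | infeasible |
| $1-x$ | fails (condition 1) | infeasible |
| $x^2$ | fails (condition 3) | infeasible |

### B. Sharpness of the Strip with Neumann Conditions

For $\gamma\in\mathbb R$, let
$$\mathcal C_\gamma u:=xf'+\gamma f,\qquad f(x):=\int_{-1}^x(u-\bar u)\,d\theta.$$
Here $L=(x\partial_x+\gamma)\partial_x^{N-1}$, $\nu(\pm1)=0$, $\nu(0)=1$ and $Q_0(\zeta)=\zeta+\gamma$. There is a critical side exactly when $\gamma=\frac12$, and $\ker\mathcal C_\gamma$ consists of the constants.

On either side of $0$, the solutions of $L^\dagger z=0$ are spanned by $y^{\gamma-1}$ and square-integrable functions. The space $\ker\mathcal C_\gamma^*$ consists of the square-integrable functions that are multiples of $y^{\gamma-1}$ on each side. Thus $(\iota,\dim\ker\mathcal C_\gamma^*)$ equals $(1,0)$ for $\gamma<\frac12$, and $(-1,2)$ for $\gamma>\frac12$. By Thm. 10, $\mathcal C_\gamma$ is admissible if and only if $\gamma\ne\frac12$.

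In contrast, for $\lambda=\alpha=0$, the LPI is feasible if and only if $|\gamma-\frac12|\ge1$. Necessity is Thm. 11. For sufficiency, take real $u\in X$ and put $g:=u-\bar u$. Integration by parts gives
$$\langle\mathcal C_\gamma u_{xx},\mathcal C_\gamma u\rangle=-\|xg'+\tfrac12g\|^2-\tfrac12\big(g(1)^2+g(-1)^2\big)-\big((\gamma-\tfrac12)^2-1\big)\|g\|^2.$$
Hence $\mathcal Q:=\tilde{\mathcal A}^*\tilde{\mathcal T}+\tilde{\mathcal T}^*\tilde{\mathcal A}$ is nonpositive on $\ker\mathcal K$. Let $\mathcal K^+:=\mathcal K^*(\mathcal K\mathcal K^*)^{-1}$ and $\Pi:=I-\mathcal K^+\mathcal K$. With $\mathcal P=I$ and $\mathcal X=-\frac12(I+\Pi)\mathcal Q\mathcal K^+$, the left side of (9) equals $\Pi\mathcal Q\Pi\preceq0$. The strip in Thm. 11 therefore cannot be widened.

Note also that $\|\mathcal C_\gamma u\|^2=\|xf'+\frac12f\|^2+(\gamma-\frac12)^2\|f\|^2$. All seminorms with $\gamma\ne\frac12$ are thus equivalent, so the LPI can succeed for one seminorm and fail for an equivalent one.

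### C. An Oscillatory Obstruction

Let $(\mathcal Cu)(x)=x^4u(x)+\int_{-1}^x(5x^3+x-\theta)u(\theta)d\theta$. Then $L=L_1\partial_x^{N-2}$ with $L_1=x^4\partial_x^2+5x^3\partial_x+1$, and $Q_0=1$ has no roots. However, for $y=x>0$,
$$L_1^\dagger(e^{\mathrm i/y}y^\rho)=-\mathrm i\,\big(2\rho+1+O(y)\big)\,e^{\mathrm i/y}y^{\rho+1}.$$
This side is critical, with phase $\mathrm i/y$. Neither $\mathcal C$ nor any finite-rank PI perturbation of it is admissible, for any of the three boundary conditions.

## VI. CONCLUSION

For the scalar equation (1) with periodic, Neumann or Dirichlet conditions, the PI operators $\mathcal S$ that satisfy (2) were classified, and the optimal rate was found for each. The LPI of [1] was shown to fail whenever a local exponent lies within distance less than one of the critical line, although the bound itself may hold there. Systems, variable coefficients, and the more general boundary conditions of [1] are not covered. We also leave open whether every admissible seminorm is equivalent to one that the LPI can certify, as happens in Sec. V-B.

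## APPENDIX: PROOF OF PROPOSITION 6

### A. Factorization by Phases

We use two classical facts [7, Sec. 3.1].

- *Formal decomposition (Hukuhara–Turrittin–Levelt).* After extension to $\mathbb C((y^{1/q}))$ for a suitable $q$, a finite-dimensional differential module over $\mathbb C((y))$ is a direct sum of submodules indexed by distinct phases $\varphi_a$. On the $a$th submodule, $\vartheta-y\varphi_a'$ is regular singular.
- *Fuchs' criterion.* The monic minimal operator of a cyclic vector of such a submodule, written as a polynomial in $\vartheta-y\varphi_a'$, has coefficients in $\mathbb C[[y^{1/q}]]$.

Apply these to the cyclic module defined by $L^\dagger$. The component of the generator in each summand generates that summand and is annihilated by $L^\dagger$. Its minimal operator is therefore a right factor of $L^\dagger$. Transposing, and writing $D_a:=D_{\varphi_a}$, we obtain formal factorizations
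$$L=F_aR_a.$$
Here $F_a$ is a monic polynomial in $D_a$ of degree $m_a$ with power series coefficients, and $\sum_am_a=r$. Let $F_a^0$ be the polynomial obtained by setting $y=0$ in these coefficients. Comparing leading terms in (4) shows that $F_a^0$ divides $P_{\varphi_a}$.

Let $\mathcal O$ be the ring of germs at $0^+$ of smooth functions of $y^{1/q}$. All operators below have coefficients in $\mathcal O[1/y]$. By Borel's lemma, we may realize $F_a$ and $R_a$ as such operators, giving $R_a$ the same top coefficient in $\vartheta$ as $L$. Then $L-F_aR_a$ has order less than $r$, and its coefficients vanish to infinite order.

For an operator $B=\sum_if_iD_a^i$, define $v_a(B):=\min_i\operatorname{ord}_0f_i$. Since $D_ay^\tau=y^\tau(D_a+\tau)$, leading terms have nonzero product, so
$$v_a(BB')=v_a(B)+v_a(B').$$
Let $\kappa_a\ge0$ be the pole order of $\varphi_a$. For $b\neq a$, let $\kappa_{ab}>0$ be that of $\varphi_a-\varphi_b$. Then
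$$v_a(\vartheta)=-\kappa_a,\qquad v_a(F_a)=0,\qquad v_a(D_b)=-\kappa_{ab},\qquad v_a(F_b)=-m_b\kappa_{ab}.$$
The $r$ operators $B_{ai}:=D_a^iR_a$, for $0\le i<m_a$, have order less than $r$ and thus satisfy
$$v_a(B_{ai})=v_a(L),\qquad v_a(B_{bi})\ge v_a(L)+\kappa_{ab}.\tag{11}$$

Consider $B=\sum f_{ai}B_{ai}$, and put $o_a:=\min_i\operatorname{ord}_0f_{ai}$. The terms with index $a$ add up to $(\sum_if_{ai}D_a^i)R_a$, whose $v_a$ is $v_a(L)+o_a$. By (11),
$$o_a<o_b+\kappa_{ab}\ \text{ for all }b\ne a\quad\Longrightarrow\quad v_a(B)=v_a(L)+o_a.\tag{12}$$
Unless all $o_a$ are infinite, the hypothesis of (12) holds for each of two choices of $a$:

- (A) $a$ minimizes $o_a$.
- (B) $a$ minimizes $o_a+\kappa_a$, with ties resolved in favour of $\kappa_a>0$.

For (A) this is immediate. For (B) with $\kappa_a>0$, use $\kappa_b\le\max(\kappa_a,\kappa_{ab})<\kappa_a+\kappa_{ab}$. For (B) with $\kappa_a=0$, the minimum is strict and $\kappa_{ab}=\kappa_b$.

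By (A), the $B_{ai}$ are formally linearly independent. Their coefficient determinant has a nonzero expansion, so they form a basis over $\mathcal O[1/y]$ of the operators of order less than $r$.

### B. The Operators Controlled by $L$

Let $\mathfrak M$ be the set of operators $fL+B$, where $f\in\mathcal O$, $B$ has order less than $r$, and $v_a(B)\ge v_a(L)$ for all $a$. By (11) and (A), $\mathfrak M$ is the left $\mathcal O$-span of $L$ and the $B_{ai}$. It also contains $D_aB_{ai}$.

The maps $B\mapsto yBy^{-1}$ and $B\mapsto B^{[1]}:=[B,\log y]$ preserve $\mathfrak M$. Indeed, the first preserves each $v_a$ and the top coefficient, and the second is formal differentiation with respect to $D_a$. In particular, all iterates $L^{[j]}$ belong to $\mathfrak M$.

We next show that
$$\mathfrak M\vartheta\subset\vartheta\mathfrak M+\mathfrak M.\tag{13}$$
Let $B\in\mathfrak M$. The top coefficient $\ell$ of $L$ in $\vartheta$ satisfies $y\ell'/\ell\in\mathcal O$. Hence $[\vartheta,B]=fL+B'$, where $f\in\mathcal O$, $B'$ has order less than $r$, and $v_a(B')\ge v_a(L)-\kappa_a$ for all $a$. By (B), the coefficients in $B'=\sum f_{ai}B_{ai}$ lie in $y^{-\kappa_a}\mathcal O$. If $\kappa_a=0$, the corresponding terms are in $\mathfrak M$. Otherwise, $f_{ai}=g\,y\varphi_a'$ with $g\in\mathcal O$, and
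$$f_{ai}B_{ai}=g(D_a-\vartheta)B_{ai}\in\mathfrak M+\vartheta\mathfrak M.$$
This proves (13).

We now use that the side is noncritical. For $V\in C_c^\infty(0,\delta)$ and a root $\zeta$ of $F_a^0$,
$$\operatorname{Re}\langle(D_a-\zeta)V,V\rangle=\int\big(\operatorname{Re}(y\varphi_a')-\tfrac12-\operatorname{Re}\zeta\big)|V|^2dy.$$
If $\varphi_a$ is purely imaginary, the bracket is a nonzero constant. Otherwise, it tends to $+\infty$ or $-\infty$ as $y\to0$. In both cases, $\|V\|+\|D_aV\|\lesssim\|(D_a-\zeta)V\|$, uniformly for small $\delta$. Applying this to the commuting factors of $F_a^0(D_a)$ gives
$$\|B_{ai}U\|\lesssim\|F_a^0(D_a)R_aU\|,\qquad U\in C_c^\infty(0,\delta).$$
The difference $F_a^0(D_a)R_a-L$ is a combination of the $B_{bi}$ with coefficients tending to zero as $y\to0$. After summing over $a,i$ and decreasing $\delta$, these terms can be absorbed. Thus $\sum\|B_{ai}U\|\lesssim\|LU\|$. For any finite set of $B\in\mathfrak M$ and small enough $\delta$, it follows that
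$$\|BU\|\lesssim\|LU\|,\qquad U\in C_c^\infty(0,\delta).\tag{14}$$

### C. The Three Estimates

The first statement follows from (14) and Leibniz' formula,
$$L(\chi U)=\sum_{j\le r}\frac1{j!}(\vartheta^j\chi)\,L^{[j]}U.$$

For the second, write $L=\sum_{i\le r}\vartheta^i\circ f_i$, with the coefficients on the right. Then
$$L^{[j]}=\sum_{i\ge j}\frac{i!}{(i-j)!}\,\vartheta^{i-j}\circ f_i.$$
Descending induction on $i$ gives $f_i\in\sum_{j\le r-i}\vartheta^j\mathfrak M$. By (4) with $\varphi=0$, some $f_i$ is $y^{-s}$ times a unit of $\mathcal O$. The identity operator therefore belongs to
$$y^s\sum_{j\le r}\vartheta^j\mathfrak M=\sum_{j\le r}\partial^jy^{s+j}\mathfrak M.$$
Apply this to $U$ and use (14).

For the third, (13) and invariance under conjugation by $y$ give $\mathfrak M\partial\subset\partial\mathfrak M+y^{-1}\mathfrak M$. The spaces $\mathfrak M_j:=\sum_{i\le j}\partial^iy^{i-j}\mathfrak M$ consequently satisfy $[\partial,\mathfrak M_j]\subset\mathfrak M_{j+1}$. Since $L_{(j+1)}=[\partial,L_{(j)}]$, we have $L_{(j)}\in\mathfrak M_j$, and (14) applies again.

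In both cases, the functions $g_j$ and $g_{ij}$ are differential operators applied to $U$, so they are smooth and supported in $\operatorname{supp}U$. ∎
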